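# Degree-Independent Size and Error Bounds for Sparse Robust Semidefinite Programming over a Polytope

Claude

*Autonomous unpublished manuscript*

We consider a robust semidefinite programming problem whose constraint is an $m\times m$ matrix polynomial with $s$ nonconstant terms in $p$ parameters, which range over a convex polytope with $f$ facets. Oishi and Isaka gave a sparse approximation of this problem with an a priori error bound, but both its size and its error constant grow with the degree. We construct an approximate problem whose size is $O((s+f)^p\epsilon^{-(p-1)/2}\ln^p(1/\epsilon)\,m)$ for fixed $p$, whatever the degree is. If the given problem is strictly feasible and attains its minimum, the error is $O(\epsilon)$. Its constant is explicit and involves the magnitudes of the terms on the polytope, but not their degrees. The construction divides the polytope into $O((s+f)^p)$ simplices, on each of which every term is close to a polynomial of degree $O(\ln(1/\epsilon))$. For such a division, the power $s^p$ cannot be lowered. We also show that any size exponent available for bounded degree on a cube remains available, with an arbitrarily small loss, for sparse problems of unbounded degree.

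**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, sparsity, fewnomials, error bound.

## 1. Introduction

A robust semidefinite programming (SDP) problem asks for the minimum of a linear function under a linear matrix inequality (LMI) that must hold for every value of an uncertain parameter [2]. Since the problem is NP-hard [11], one usually replaces this constraint by finitely many LMIs that imply it. The question is then how large these LMIs must be for a prescribed error.

Oishi and Isaka [14] studied this question for a constraint that is a sparse polynomial in $p$ parameters. They reduced the size of the matrix-dilation approach [12] by means of a rectilinear Steiner arborescence. Their main theorem bounds the error by a constant times the maximum radius of a division of the parameter region. The degree $d$ of the constraint enters this result twice. Each dilated LMI has more than $d$ block rows, and the error constant grows at least linearly in $d$. With the other data fixed, the theorem guarantees an error $\epsilon$ only at a total size of order at least $d^{p+1}\epsilon^{-p}$.

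Better dependence on $\epsilon$ is known for fixed degree. Bernstein subdivision converges quadratically [8], which gives the size $O(\epsilon^{-p/2})$. In the sum-of-squares approach [17], Fang and Fawzi [7] proved a quadratic rate for matrix polynomials on the sphere. Blomenhofer et al. [4] recently announced the optimal quartic rate for scalar polynomials on the cube, which gives the size $O(\epsilon^{-p/4})$. All these certificates grow with $d$, because they must contain the terms of highest degree.

In this paper, we remove the degree from both the size and the error bound. For $s$ nonconstant terms and a convex polytope with $f$ facets, our approximate problem has size
$$O\big((s+f)^p\,\epsilon^{-(p-1)/2}\ln^p(1/\epsilon)\,m\big),$$
where $m$ is the order of the constraint and the hidden constant depends only on $p$. Under strict feasibility and attainment of the minimum, the error is $O(\epsilon)$, measured against the magnitudes of the terms on the polytope (Theorem 8). The main idea is to expand each monomial at its own maximizer in the polytope. Optimality of that point forces a short Taylor polynomial to be accurate wherever the monomial is not negligible.

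The same idea transfers any size exponent from bounded degree to unbounded degree, with an arbitrarily small loss (Theorem 12). In particular, the exponent $p/4$ of [4] carries over to sparse scalar constraints. We claim no new exponent for fixed degree. The contribution is the uniformity in the degree together with polynomial dependence on $s$, which to our knowledge has not been obtained before.

Bounds that depend on the number of terms instead of the degree are the theme of fewnomial theory [9]. Two works in this spirit are closest to ours. For a scalar polynomial in one variable, Averkov and Scheiderer [1] gave an exact description by LMIs whose order depends only on $s$, although their number is $O(d)$. Kroó [10] discretized the uniform norm of exponential sums on polytopes, with a number of points that depends polylogarithmically on the size and the separation of the exponents. For monomials, his domains are polytopes in logarithmic coordinates. The general device of replacing nonlinear parameter dependence by simpler functions with known error bounds appears in [13].

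Section 2 states the problem and recalls matrix dilation. Section 3 constructs the approximate problem, and Section 4 bounds its size and error. Section 5 examines how far these bounds can be improved, and Section 6 concludes the paper.

We write $\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$ and $|\alpha|=\alpha_1+\cdots+\alpha_p$. The spectral norm of a matrix is $\|\cdot\|$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The symbols $I$ and $O$ denote identity and zero matrices, and $e_i$ is the $i$th unit vector.

## 2. A robust SDP problem and matrix dilation

We consider the problem
$$P:\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq O,\quad F(x,\theta)\succeq O\ \ (\forall\theta\in\Theta),$$
where
$$F(x,\theta)=F_0(x)+\sum_{\alpha\in S}F_\alpha(x)\theta^\alpha .$$
The matrices $E(x)$, $F_0(x)$ and $F_\alpha(x)$ are real symmetric and affine in $x\in\mathbb R^n$, and $F$ has order $m$. The region $\Theta\subset\mathbb R^p$ is a convex polytope with nonempty interior and $f$ facets. The set $S\subset\mathbb Z_+^p\setminus\{0\}$ has $s\ge1$ elements, and $d:=\max_{\alpha\in S}|\alpha|$.

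Put $\mu_\alpha:=\max_{\theta\in\Theta}|\theta^\alpha|$. For a matrix polynomial $F(\theta)=F_0+\sum_{\alpha\in S}F_\alpha\theta^\alpha$, we use the two seminorms
$$\Omega(F):=\max_{\theta,\theta'\in\Theta}\|F(\theta)-F(\theta')\|,\qquad U(F):=\sum_{\alpha\in S}\mu_\alpha\|F_\alpha\| .$$
They satisfy $\Omega\le2U$. If $\Theta\subseteq[-1,1]^p$, then $U(F)\le\sum_\alpha\|F_\alpha\|$. The oscillation $\Omega$ is defined in the same way on other domains.

A *test* for a space of matrix polynomials on a domain is a finite system of LMIs and linear equations in the coefficients of $F$ and in auxiliary variables. It *accepts* $F$ if it is solvable in the auxiliary variables. We always require that an accepted $F$ be positive semidefinite on the domain. The test has *margin* $\rho$, where $\rho$ is a seminorm, if it accepts every $F$ with $F(\theta)\succeq\rho(F)I$ on the domain. Its *size* is the sum of the orders of its LMIs. Substituting a test for the robust constraint of $P$ gives an approximate problem, whose size means that of the test.

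The test of [14] uses an arborescence whose vertex set $V$ contains $S$ and the origin, so that $|V|\ge d+1$. It imposes a dilated LMI of order $|V|m$ at every vertex of every subregion in a division $\Delta$. Under strict feasibility and boundedness of the level sets, Theorem 9 of [14] states that the resulting problem $P(\Delta)$ satisfies
$$\min P(\Delta)-\min P\le\frac{\overline g\,\big(\overline U+\sqrt{|V|m}\big)^2}{2\overline\theta}\ \overline{\operatorname{rad}}\,\Delta\tag{1}$$
when the maximum radius $\overline{\operatorname{rad}}\,\Delta$ is small. Here $\overline\theta:=\max\{1,\max_{\theta\in\Theta}\max_i|\theta_i|\}$. The constants $\overline g$ and $\overline U$ are recalled in Remark 10.

We shall use matrix dilation for one parameter only. For a symmetric $m\times m$ polynomial $K(\tau)=\sum_{i=0}^DK_i\tau^i$ with $D\ge1$, put
$$G:=\begin{bmatrix}2K_0&K_*\\K_*^{\mathrm T}&O\end{bmatrix},\qquad K_*:=[K_1\ \cdots\ K_D],\qquad M(\tau):=[I\ \ \tau I\ \cdots\ \tau^DI]^{\mathrm T}.$$
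Let $H(\tau)$ be the $(D+1)\times D$ block matrix with $-\tau I$ on the diagonal, $I$ just below it, and $O$ elsewhere. Then $M^{\mathrm T}GM=2K$, $M^{\mathrm T}H=O$, and $H$ has full column rank. The *dilated LMIs for $K$* are
$$G+H(\tau)W^{\mathrm T}+WH(\tau)^{\mathrm T}\succeq O\qquad(\tau=0,1),\tag{2}$$
with a common variable $W$. This is the case $p=1$ of [14]. The next lemma is a form of the known exactness of one-parameter certificates.

**Lemma 1.** *The LMIs (2) are solvable if and only if $K(\tau)\succeq O$ on $[0,1]$.*

*Proof.* If (2) holds, then it holds for all $\tau\in[0,1]$, because $H$ is affine. Multiplication by $M^{\mathrm T}$ and $M$ gives $K\succeq O$.

Conversely, we use the matrix Markov–Lukács theorem [5]. It says that a symmetric matrix polynomial of degree at most $2D+1$ that is positive semidefinite on $[0,1]$ equals $\tau A^{\mathrm T}A+(1-\tau)B^{\mathrm T}B$, with polynomial matrices $A$ and $B$ of degree at most $D$. Hence $2K=M^{\mathrm T}QM$ for an affine symmetric $Q(\tau)$ with $Q(0),Q(1)\succeq O$.

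Put $N:=(D+1)m$. The map $Q\mapsto M^{\mathrm T}QM$ sends the $N(N+1)$-dimensional space of affine symmetric matrices onto the $N(m+1)$-dimensional space of symmetric polynomials of degree at most $2D+1$. Its kernel therefore has dimension $N(N-m)$, which is the number of entries of $W$.

The map $W\mapsto HW^{\mathrm T}+WH^{\mathrm T}$ takes values in this kernel. It is injective: if its value is zero, multiplication by $M$ gives $HW^{\mathrm T}M=O$, so $W^{\mathrm T}M(\tau)=O$ for all $\tau$, and $W=O$. Thus it is onto the kernel, which contains $Q-G$. □

## 3. An approximate problem of degree-independent size

We first lower the degree by dividing $\Theta$. We then test the resulting polynomials along finitely many line segments.

**Proposition 2.** *Let $0<\delta\le1/2$ and*
$$D:=\lceil(18p+5)\ln(1/\delta)\rceil .\tag{3}$$
*There is a division of $\Theta$ into simplices $\Theta^{[1]},\dots,\Theta^{[J]}$ with*
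$$J\le\big[4\big(f+p+(2p+1)s\big)\big]^p,\tag{4}$$
*and there are polynomials $q^{[j]}_\alpha$ of total degree at most $D$, such that*
$$\big|\theta^\alpha/\mu_\alpha-q^{[j]}_\alpha(\theta)\big|\le\delta\qquad(\theta\in\Theta^{[j]},\ \alpha\in S,\ j=1,\dots,J).$$

The bound (4) depends on neither $d$ nor $\delta$. For the proof, put $\psi(b):=b-\ln(1+b)\ge0$ for $b>-1$, and $\psi(-1):=\infty$.

**Lemma 3.** *For $b>-1$ and a complex number $\zeta$ with $|\zeta|=2$, we have*
$$|1+\zeta b|\le\exp\big(b\operatorname{Re}\zeta+12\psi(b)\big).$$

*Proof.* For complex $w$, we have $|1+w|^2=1+2\operatorname{Re}w+|w|^2\le\exp(2\operatorname{Re}w+|w|^2)$. We also have $|1+w|\le e^{|w|}\le\exp(\operatorname{Re}w+2|w|)$. With $w=\zeta b$, these give
$$|1+\zeta b|\le\exp\big(b\operatorname{Re}\zeta+\min\{2b^2,4|b|\}\big).$$
Considering $|b|\le2$ and $|b|\ge2$ separately, we see that the minimum is at most $6b^2/(1+|b|)$. On the other hand,
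$$\psi(b)=\int_0^b\frac{t}{1+t}\,dt\ge\frac{b^2}{2(1+|b|)} .\qquad\square$$

*Proof of Proposition 2.* The coordinate hyperplanes cut $\Theta$ into at most $2^p$ full-dimensional polytopes. Fix one of them, $\Theta'$, which has at most $f+p$ facets. Reflection of coordinates changes only the signs of the monomials, so we may assume that $\Theta'$ lies in the nonnegative orthant. Put $L:=\ln(1/\delta)$.

(Step 1) Fix $\alpha\in S$, and let $\theta^*$ maximize $\theta^\alpha$ on $\Theta'$. Below, $i$ runs over the indices with $\alpha_i>0$. For these indices $\theta_i^*>0$. For $\theta\in\Theta'$, define
$$b_i:=\frac{\theta_i}{\theta_i^*}-1,\qquad u:=-\sum_i\alpha_ib_i,\qquad \Phi(\zeta):=\frac{(\theta^*+\zeta(\theta-\theta^*))^\alpha}{(\theta^*)^\alpha}=\prod_i(1+\zeta b_i)^{\alpha_i}.$$
The functions $b_i$ and $u$ are affine in $\theta$. Since $\Theta'$ is convex, $\Phi$ attains its maximum over $[0,1]$ at $0$. Hence $u=-\Phi'(0)\ge0$. Moreover,
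$$\frac{\theta^\alpha}{(\theta^*)^\alpha}=\Phi(1)=\exp\Big(-u-\sum_i\alpha_i\psi(b_i)\Big).\tag{5}$$

The equation $\alpha_i\psi(b)=L$ has two roots $b_i^-\in(-1,0)$ and $b_i^+>0$. Define the polytope
$$B_\alpha:=\{\theta\in\Theta'\mid u\le L,\ \ b_i^-\le b_i\le b_i^+\text{ for all }i\}.$$
It is cut out of $\Theta'$ by at most $2p+1$ hyperplanes. In (5), $u$ and all the $\alpha_i\psi(b_i)$ are nonnegative. Therefore $0\le\Phi(1)\le\delta$ whenever $u\ge L$, or $b_i\le b_i^-$ or $b_i\ge b_i^+$ for some $i$.

(Step 2) Let $\theta\in B_\alpha$. For $|\zeta|=2$, Lemma 3 gives
$$|\Phi(\zeta)|\le\exp\Big(-u\operatorname{Re}\zeta+12\sum_i\alpha_i\psi(b_i)\Big)\le e^{(12p+2)L}.$$
Write $\Phi(\zeta)=\sum_l\Phi_l(\theta)\zeta^l$, where $\Phi_l$ is a homogeneous polynomial of degree $l$ in $\theta-\theta^*$. Cauchy's estimate gives $|\Phi_l(\theta)|\le2^{-l}e^{(12p+2)L}$. Thus $T_\alpha:=\sum_{l\le D}\Phi_l$ satisfies
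$$|\Phi(1)-T_\alpha(\theta)|\le2^{-D}e^{(12p+2)L}\le\delta,$$
because $D\ln2\ge(12p+3)L$.

(Step 3) Take the facet hyperplanes of $\Theta'$ and the hyperplanes of Step 1 for all $\alpha\in S$. Their number is at most $n_0:=f+p+(2p+1)s$. They cut $\Theta'$ into convex cells, which we subdivide barycentrically.

If a resulting simplex lies in $B_\alpha$, put $q_\alpha^{[j]}:=((\theta^*)^\alpha/\mu_\alpha)T_\alpha$. Otherwise the simplex lies in one of the half-spaces at the end of Step 1, and we put $q_\alpha^{[j]}:=0$. Since $(\theta^*)^\alpha\le\mu_\alpha$, the required estimate holds in both cases.

The simplices correspond to chains of faces $C_0\subset C_1\subset\cdots\subset C_p$ with $\dim C_l=l$. The affine hull of $C_{l-1}$ is the intersection of that of $C_l$ with one of our hyperplanes. There are thus at most $n_0^p$ chains of affine hulls. Such a chain determines $C_0$. Given $C_{l-1}$, it leaves at most two choices of $C_l$, one on each side. Hence $\Theta'$ contains at most $(2n_0)^p$ simplices, and summation over the orthants gives (4). □

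**Example 4.** Let $\Theta=\{\theta\in\mathbb R^2\mid\theta_1,\theta_2\ge0,\ \theta_1+\theta_2\le2\}$ and $\theta^\alpha=(\theta_1\theta_2)^a$ with large $a$. Then $\theta^*=(1,1)$ and $u=a(2-\theta_1-\theta_2)$. The set $B_\alpha$ is a thin strip along the slanted edge, with thickness of order $L/a$ and length of order $\sqrt{L/a}$. The factors $\theta_1^a$ and $\theta_2^a$ are unbounded on this strip as $a\to\infty$, but the degree needed to approximate their product stays bounded. □

We next give a test on the cube $[0,1]^r$. For $D\ge1$ and $0<\epsilon\le1/2$, put
$$k:=\big\lceil\sqrt{2r/\epsilon}\,\big\rceil,\qquad\Gamma:=\Big\{\tfrac12\Big(1+\cos\frac{i\pi}{kD}\Big)\ \Big|\ i=0,1,\dots,kD\Big\}.\tag{6}$$
The inequality of Ehlich and Zeller [6] states that
$$\cos\frac{\pi}{2k}\ \max_{[0,1]}|q|\le\max_\Gamma|q|$$
for every real polynomial $q$ of degree at most $D$. Its use in polynomial optimization is known; see [15].

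**Lemma 5.** *Consider the symmetric $m\times m$ polynomials $K$ on $[0,1]^r$ of degree at most $D$ in each variable. With a symmetric variable $Z$, impose the dilated LMIs for each of the one-parameter polynomials*
$$Z-K(t',\cdot),\qquad(2+\epsilon)K(t',\cdot)-\epsilon Z\qquad(t'\in\Gamma^{r-1}),\tag{7}$$
*using a separate $W$ for each. This is a test with margin $\epsilon\Omega$ and size $4(kD+1)^{r-1}(D+1)m$.*

*Proof.* The size is immediate. Suppose that $K$ is accepted. Fix a vector $v$, and put $q:=v^{\mathrm T}Kv$ and $z:=v^{\mathrm T}Zv/(2+\epsilon)$. By Lemma 1, we have $\epsilon z\le q\le(2+\epsilon)z$ on $\Gamma^{r-1}\times[0,1]$. That is, $|q-(1+\epsilon)z|\le z$ there. Note that
$$\cos^{r-1}\frac{\pi}{2k}\ge1-\frac{(r-1)\pi^2}{8k^2}\ge1-\frac{2\epsilon}{3}\ge\frac1{1+\epsilon}.$$
Applying the Ehlich–Zeller inequality in each of the first $r-1$ variables, we obtain $|q-(1+\epsilon)z|\le(1+\epsilon)z$ on the whole cube. Hence $q\ge0$.

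Suppose next that $K\succeq\epsilon\Omega(K)I$ on the cube, and take $Z:=K(0)+\Omega(K)I$. Then $Z-K\succeq O$ and $(2+\epsilon)K-\epsilon Z\succeq2K-2\epsilon\Omega(K)I\succeq O$. Lemma 1 shows that $K$ is accepted. □

We join the two steps in a form that will also serve in Section 5. Let $1,\varphi_1,\dots,\varphi_s$ be a basis of the span of $1$ and the $\theta^\alpha$, $\alpha\in S$. Write $F=A_0+\sum_{a=1}^sA_a\varphi_a$, where the $A_a$ depend linearly on $F$. A *model of accuracy $\delta$* for $\varphi=(\varphi_1,\dots,\varphi_s)$ is a family of polynomial maps $y^{[j]}:[0,1]^r\to\mathbb R^s$ such that the union of their images is within Hausdorff distance $\delta$ of $\varphi(\Theta)$ in the maximum norm.

**Lemma 6.** *Suppose that a model of accuracy $\delta$ consists of $J$ maps of degree at most $D$ in each variable. Suppose also that the symmetric $m\times m$ polynomials of this degree on $[0,1]^r$ have a test of size $N$ and margin $\epsilon\Omega$, where $\epsilon\le1/2$. Impose $-w_aI\preceq A_a\preceq w_aI$ for $a=1,\dots,s$, and apply that test to each of*
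$$K^{[j]}(t):=A_0+\sum_{a=1}^sA_ay_a^{[j]}(t)-\delta\sum_{a=1}^sw_aI .$$
*The result is a test on $\Theta$ of size $JN+2sm$ and margin $\epsilon\Omega(F)+3\delta\sum_{a=1}^s\|A_a\|$.*

*Proof.* For each $\theta\in\Theta$, some $y^{[j]}(t)$ is within $\delta$ of $\varphi(\theta)$. An accepted $F$ therefore satisfies $F(\theta)\succeq K^{[j]}(t)\succeq O$.

Conversely, put $w_a:=\|A_a\|$ and $\eta:=\delta\sum_aw_a$, and suppose $F\succeq(\epsilon\Omega(F)+3\eta)I$ on $\Theta$. Every $y^{[j]}(t)$ is within $\delta$ of a point of $\varphi(\Theta)$. Hence
$$K^{[j]}\succeq(\epsilon\Omega(F)+\eta)I,\qquad\Omega(K^{[j]})\le\Omega(F)+2\eta .$$
Since $2\epsilon\le1$, we get $K^{[j]}\succeq\epsilon\Omega(K^{[j]})I$, and every $K^{[j]}$ is accepted. □

We can now state the approximate problem. If $\Theta^{[j]}$ has vertices $v_0,\dots,v_p$, the map
$$\chi^{[j]}(t):=v_0+\sum_{l=1}^pt_1t_2\cdots t_l\,(v_l-v_{l-1})$$
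sends $[0,1]^p$ onto $\Theta^{[j]}$ and has degree one in each variable. By Proposition 2, the maps $(q_\alpha^{[j]}\circ\chi^{[j]})_{\alpha\in S}$ form a model of accuracy $\delta$ for $(\theta^\alpha/\mu_\alpha)_{\alpha\in S}$. Their degree is at most $D$ in each variable. Accordingly, put
$$K^{[j]}(t):=F_0(x)+\sum_{\alpha\in S}\mu_\alpha F_\alpha(x)\,q_\alpha^{[j]}(\chi^{[j]}(t))-\delta\sum_{\alpha\in S}w_\alpha I .$$
For $\epsilon,\delta\in(0,1/2]$, and with $r=p$ in (6), we define
$$\begin{aligned}P(\epsilon,\delta):\quad&\text{minimize}&&c^{\mathrm T}x\\&\text{subject to}&&E(x)\succeq O,\qquad-w_\alpha I\preceq\mu_\alpha F_\alpha(x)\preceq w_\alpha I\quad(\alpha\in S),\\&&&\text{the dilated LMIs for (7) with }K=K^{[j]},\ Z=Z^{[j]}\quad(j=1,\dots,J).\end{aligned}$$

This is an ordinary SDP problem. The division and the polynomials $q_\alpha^{[j]}$ depend only on $\Theta$, $S$ and $\delta$. Each point $\theta^*$ is obtained by maximizing the concave function $\sum_i\alpha_i\ln\theta_i$ over a polytope. We treat these data as exact real numbers and do not discuss bit complexity.

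## 4. An upper bound on the approximation error

The error bound requires the following assumption, which is implied by Assumption 8 of [14].

**Assumption 7.**

(a) There exist $\widehat x$ and $\gamma>0$ such that $E(\widehat x)\succeq O$ and $F(\widehat x,\theta)\succeq\gamma I$ for all $\theta\in\Theta$.

(b) The problem $P$ has an optimal solution $x^*$. □

Under this assumption, put
$$g:=\frac{c^{\mathrm T}\widehat x-c^{\mathrm T}x^*}{\gamma},\qquad\Omega_*:=\max_{x\in\{x^*,\widehat x\}}\Omega(F(x,\cdot)),\qquad U_*:=\max_{x\in\{x^*,\widehat x\}}U(F(x,\cdot)).$$
Our main result is the following.

**Theorem 8.** *Let $\epsilon,\delta\in(0,1/2]$. The $x$-component of every feasible point of $P(\epsilon,\delta)$ is feasible for $P$. The size of $P(\epsilon,\delta)$ is*
$$4J(kD+1)^{p-1}(D+1)m+2sm\ \le\ C_p\,(s+f)^p\,\epsilon^{-(p-1)/2}\ln^p(1/\delta)\,m,\tag{8}$$
*where $C_p$ depends only on $p$. If Assumption 7 holds and $\epsilon\Omega_*+3\delta U_*\le\gamma$, then*
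$$0\le\inf P(\epsilon,\delta)-\min P\le g\,(\epsilon\Omega_*+3\delta U_*).\tag{9}$$
*In particular, under Assumption 7, the error of $P(\epsilon,\epsilon)$ is at most $5gU_*\epsilon$ whenever $5U_*\epsilon\le\gamma$.*

The degree $d$ appears in neither (8) nor (9). Each dilated LMI has order $(D+1)m=O(p\,m\ln(1/\delta))$. For $p=1$, the whole problem $P(\epsilon,\epsilon)$ has size $O(s\,m\ln(1/\epsilon))$.

The bound (9) is relative to the magnitude of the constraint on $\Theta$, which may itself be large. When the terms nearly cancel, $U_*$ can also be much larger than $\Omega_*$. Such cancellation costs little, because $\delta$ enters (8) only through its logarithm.

**Corollary 9.** *Suppose that $\Theta$ lies in $[-R_1,R_1]^p$ and contains an axis-parallel cube of half-side $R_0$. Put $\kappa:=2s(16sd^2R_1/R_0)^s$. If Assumption 7 holds, $0<\epsilon\le1/2$ and $4\Omega_*\epsilon\le\gamma$, then the error of $P(\epsilon,\epsilon/\kappa)$ is at most $4g\Omega_*\epsilon$. For fixed $p$, its size is*
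$$O\Big((s+f)^p\,\epsilon^{-(p-1)/2}\big[\ln(1/\epsilon)+s\ln(2sdR_1/R_0)\big]^p\,m\Big).$$

Theorem 12(b) below removes even this logarithm of $d$, at the price of a nonexplicit constant and an arbitrarily small loss in the exponent.

**Remark 10.** Our constants are controlled by those in (1), so no dependence on $d$ is hidden by the change of constants.

In [14], $\overline g$ (written $g$ there) bounds the left derivative, at some $\epsilon_0>0$, of the optimal value under the tightened constraint $F\succeq\epsilon I$. This value is convex in $\epsilon$. Taking $\gamma=\epsilon_0$ and a corresponding minimizer as $\widehat x$, we obtain $g\le\overline g$.

The number $\overline U$ bounds, on $\Theta$ and on a level set containing $x^*$ and $\widehat x$, the norm of each matrix
$$\Sigma_\alpha:=\sum_\beta F_\beta(x)\,\overline\theta^{|\beta|}(\theta/\overline\theta)^{\beta-\alpha}\qquad(\alpha\in V\setminus\{0\}),$$
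where $\beta$ runs over the vertices reachable from $\alpha$. We have $\overline\theta^{|\alpha|}F_\alpha(x)=\Sigma_\alpha-\sum_i(\theta_i/\overline\theta)\Sigma_{\alpha+e_i}$, with the sum over the children of $\alpha$. Since $\mu_\alpha\le\overline\theta^{|\alpha|}$, it follows that $U_*\le(p+1)s\overline U$.

On the other hand, the constant in (1) is at least $\overline g\,dm/(2\overline\theta)$. A division has at least $\operatorname{vol}\Theta/(2\,\overline{\operatorname{rad}}\,\Delta)^p$ subregions, each with LMIs of order greater than $dm$. This gives the order $d^{p+1}\epsilon^{-p}$ quoted in the Introduction. □

We turn to the proofs. The corollary needs one more estimate.

**Lemma 11.** *With $\Theta$ and $\kappa$ as in Corollary 9, we have $U(F)\le\kappa\,\Omega(F)$.*

*Proof.* Fix $\alpha\in S$. Let $\theta^*$ maximize $|\theta^\alpha|$ on $\Theta$, and let $\theta^{\mathrm c}$ be the center of the inscribed cube. The polynomial $\lambda\mapsto((1-\lambda)\theta^*+\lambda\theta^{\mathrm c})^\alpha$ is bounded by $\mu_\alpha$ on $[0,1]$. By Markov's inequality, its derivative is bounded by $2d^2\mu_\alpha$. For $\lambda:=1/(4d^2)$, the point $\xi:=(1-\lambda)\theta^*+\lambda\theta^{\mathrm c}$ thus satisfies $|\xi^\alpha|\ge\mu_\alpha/2$. By convexity, $\Theta$ contains the cube of half-side $\lambda R_0$ centered at $\xi$.

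Put $h:=\lambda R_0/(sR_1)$ and $\sigma:=1-h$. For each $\beta\in S\cup\{0\}$ other than $\alpha$, choose $i$ with $\alpha_i\ne\beta_i$ and define the operator
$$(\mathcal D_\beta K)(\theta):=\frac{K(\theta_1,\dots,\sigma\theta_i,\dots,\theta_p)-\sigma^{\beta_i}K(\theta)}{\sigma^{\alpha_i}-\sigma^{\beta_i}} .$$
It multiplies every monomial by a scalar, annihilates $\theta^\beta$, and fixes $\theta^\alpha$. Its denominator has magnitude at least $\sigma^dh\ge h/2$.

Apply all $s$ operators to $F-F(\xi)$ and evaluate at $\xi$. The result is $F_\alpha\xi^\alpha$. It is also a linear combination of values of $F-F(\xi)$, with coefficients of total magnitude at most $(4/h)^s$. The points involved differ from $\xi$ by at most $shR_1=\lambda R_0$ in each coordinate, so they lie in $\Theta$. Hence $\mu_\alpha\|F_\alpha\|\le2(4/h)^s\Omega(F)$, and we sum over $\alpha$. □

*Proof of Theorem 8 and Corollary 9.* By Lemmas 5 and 6, $P(\epsilon,\delta)$ uses a test with margin $\epsilon\Omega+3\delta U$, whose size is the left-hand side of (8). This proves the feasibility statement. The inequality in (8) follows from (3), (4) and (6).

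Put $\rho_*:=\epsilon\Omega_*+3\delta U_*$, $\lambda:=\rho_*/\gamma\le1$ and $x:=(1-\lambda)x^*+\lambda\widehat x$. Then $E(x)\succeq O$ and $F(x,\theta)\succeq\rho_*I$ on $\Theta$. Since seminorms are convex,
$$\epsilon\Omega(F(x,\cdot))+3\delta U(F(x,\cdot))\le\rho_* .$$
Thus $F(x,\cdot)$ is accepted, and $\inf P(\epsilon,\delta)\le c^{\mathrm T}x=\min P+g\rho_*$. This proves (9). The last statement of the theorem follows from $\Omega_*\le2U_*$. The corollary follows from (8), (9) and $U_*\le\kappa\Omega_*$. □

## 5. Dependence on the accuracy and on the number of terms

We first show that high degree does not affect the best possible exponent of $1/\epsilon$. Call $\omega\ge0$ *admissible for $(r,m)$* if, for every fixed $D$, the symmetric $m\times m$ polynomials on $[0,1]^r$ of degree at most $D$ in each variable have tests with margin $\epsilon\Omega$ and size $O(\epsilon^{-\omega})$. The constant may depend on $D$ in any way.

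**Theorem 12.** *Let $\nu>0$ and $0<\epsilon\le1/2$.*

*(a) If $\omega$ is admissible for $(p,m)$, there is a test on $\Theta$ with margin $\epsilon U$ and size at most $C(s+f)^p\epsilon^{-\omega-\nu}$. The constant $C$ depends only on $p,m,\omega,\nu$.*

*(b) Let $r$ be the dimension of the linear span of $S$. If $\omega$ is admissible for $(r,m)$, there is a test on $\Theta$ with margin $\epsilon\Omega$ and size at most $C'\epsilon^{-\omega-\nu}$. The constant $C'$ depends only on $p,s,f,m,\omega,\nu$.*

*Under Assumption 7, the corresponding errors are at most $gU_*\epsilon$ and $g\Omega_*\epsilon$, provided that $U_*\epsilon\le\gamma$ and $\Omega_*\epsilon\le\gamma$, respectively.*

By Lemma 5, $(r-1)/2$ is admissible for every $m$.

For $m=1$, one can also use Theorem 2.10 of [4], which was announced with a formal verification in Lean. It states that a polynomial $q\ge0$ of bounded degree on the cube has a Putinar certificate of degree $2l$ after addition of $O(l^{-4})\max|q|$. Apply it to $q-\min q$, and note that the certificate has size $O(l^r)$. This shows that $r/4$ is admissible for $(r,1)$. No other statement of this paper depends on [4].

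Conversely, polynomials of bounded degree on $[0,1]^r$ are a special case of (b). The infimum of the exponents possible in (b) for all supports of rank $r$ is therefore exactly the infimum of the admissible exponents.

For (b), we use the uniform Yomdin–Gromov theorem of Pila and Wilkie [16, Section 5]; see also [3]. It reads as follows. Consider a family of subsets of $[-1,1]^s$, each of dimension at most $r$, that is definable in an o-minimal expansion of the real field. For every $\ell$, there is a number $B$ such that each member is the union of the images of at most $B$ maps $(0,1)^r\to\mathbb R^s$ of class $C^\ell$, whose partial derivatives up to order $\ell$ are bounded by $B$. The passage from such maps to piecewise polynomial approximations is described by Yomdin [19].

*Proof of Theorem 12.* Fix an integer $\ell>\max\{1,p/\nu\}$. We use the following consequence of Taylor's theorem. If the partial derivatives of order $\ell$ of a map on the $r$-cube are bounded by $B$, then the cube can be cut into $O(1+(B/\delta)^{r/\ell})$ subcubes, on each of which the map is within $\delta$ of a polynomial map of degree less than $\ell$. We rescale each subcube to $[0,1]^r$.

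(a) Take the model of Section 3 with $\delta:=\epsilon/12$. Its components are bounded by $2$. By Markov's inequality, their partial derivatives of order $\ell$ are bounded by $2(2D^2)^\ell$. We thus obtain a model of accuracy $2\delta$ and degree less than $\ell$ that consists of
$$O(JD^{2p}\delta^{-p/\ell})=O((s+f)^p\epsilon^{-\nu})$$
maps. Apply Lemma 6 with a test of margin $(\epsilon/4)\Omega$. The resulting margin is $(\epsilon/4)\Omega+6\delta U\le\epsilon U$.

(b) Fix $\theta^0\in\Theta$. The functions in the span of $1$ and the $\theta^\alpha$ that vanish at $\theta^0$ form an $s$-dimensional space, which we equip with the uniform norm on $\Theta$. By Auerbach's lemma, it has a basis $\varphi_1,\dots,\varphi_s$ of unit vectors whose coordinate functionals have norm one. Write $F=F(\theta^0)+\sum_aA_a\varphi_a$. Applying these functionals to $v^{\mathrm T}(F-F(\theta^0))v$ for unit vectors $v$, we get $\|A_a\|\le\Omega(F)$.

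For fixed $p,s,f,r$, all the sets $\varphi(\Theta)\subseteq[-1,1]^s$ belong to one family definable in the real exponential field, which is o-minimal [18]. Indeed, for $\theta_i\ne0$ we have $\theta_i^{\alpha_i}=\pm\exp(\alpha_i\ln|\theta_i|)$. As parameters of the family we take a nonnegative real exponent matrix of rank at most $r$, a pattern of parities that determines the signs, the $f$ inequalities defining $\Theta$, and the affine map from the monomials to $\varphi$. We retain only the parameters whose set lies in $[-1,1]^s$, which is a definable condition.

Fix the sign ($+$, $-$ or $0$) of each $\theta_i$. The monomials that do not vanish then depend on the numbers $\ln|\theta_i|$ through a linear map of rank at most $r$. Hence every member of the family has dimension at most $r$.

The theorem of Pila and Wilkie and Taylor's theorem now give a model for $\varphi$ of accuracy $\delta:=\epsilon/(6s)$ and degree less than $\ell$. It has $O(\epsilon^{-\nu})$ maps, uniformly over the family. Apply Lemma 6 with a test of margin $(\epsilon/2)\Omega$. The resulting margin is at most $(\epsilon/2+3\delta s)\Omega=\epsilon\Omega$.

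The error bounds follow as in the proof of Theorem 8. □

We finally give two lower bounds. The first concerns the division in Proposition 2. The second concerns *vertex tests*, by which we mean tests of the form
$$F_0+\sum_{\alpha\in S}y_\alpha F_\alpha\succeq O\qquad(y\in Y)$$
with a finite set $Y\subset\mathbb R^S$. Checking the Bernstein coefficients on the cells of a division is an example.

**Proposition 13.** *Let $\Theta=[0,1]^p$ and $S=\{2^je_i\mid1\le i\le p,\ 0\le j\le N\}$ with $N\ge1$, so that $s=p(N+1)$.*

*(a) Suppose that $\Theta$ is covered by $J$ convex subsets, on each of which every $\theta^\alpha$, $\alpha\in S$, is within $1/16$ of a polynomial of degree at most $D$, where $D\ge1$. Then*
$$J\ge\Big(\frac{s}{p\,(8+2\log_2D)}\Big)^p.$$

*(b) If a vertex test has margin $\epsilon U$ with $0<\epsilon<1/(1600p)$, then*
$$|Y|\ge\Big(\frac{s/p-1}{30\sqrt{p\epsilon}}\Big)^p.$$

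*Proof.* (a) Put $a_j:=2^{-2^{-j}}$. For $j\ge1$, we have $a_{j-1}=a_j^2$ and $2^{-j-2}\le a_j-a_{j-1}\le2^{-j}$.

Suppose that one of the subsets contains two points whose $i$th coordinates are $a_j$ and $a_l$, where $j<l\le N$. Parametrize the segment between them by $z=\theta_i$. We obtain a polynomial $q(z)$ of degree at most $D$ that is within $1/16$ of $z^{2^l}$ on $[a_j,a_l]$. Since $z^{2^l}$ equals $1/4$ at $a_{l-1}$ and $1/2$ at $a_l$, we have $|q|\le1$ on this interval and $q(a_l)-q(a_{l-1})\ge1/8$. Markov's inequality gives
$$\frac18\le2D^2\,\frac{a_l-a_{l-1}}{a_l-a_j}\le2D^2\,2^{j-l+3}.$$
Hence $l-j\le7+2\log_2D$. Each subset thus contains at most $(8+2\log_2D)^p$ of the $(N+1)^p$ points of $\{a_0,\dots,a_N\}^p$.

(b) By considering multiples of $I$, we may assume $m=1$. Denote by $y(h)$ the left-hand side of the test for a polynomial $h$. Choose a set $\Xi\subset[2/5,1/2]$ of at least $1/(30\sqrt{p\epsilon})$ points with spacing $3\sqrt{p\epsilon}$. Consider the $(N|\Xi|)^p$ polynomials
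$$h(\theta)=\sum_{i=1}^p\big(\theta_i^{2^{j_i}}-\xi_i\big)^2\qquad(0\le j_i<N,\ \xi_i\in\Xi).$$
Each has a zero in $\Theta$, so the test rejects $h-\eta$ for every $\eta>0$. Since $Y$ is finite, some $y\in Y$ satisfies $y(h)\le0$. It suffices to show that two different polynomials $h$ and $h'$ cannot share such a $y$.

Take $i$ with $(j_i,\xi_i)\ne(j_i',\xi_i')$. If $j_i=j_i'$, then $h+h'\ge(\xi_i-\xi_i')^2/2>4p\epsilon$. Otherwise we may assume $j_i<j_i'$, so that $\theta_i^{2^{j_i'}}\le(\theta_i^{2^{j_i}})^2$. As $0.55^2<0.35$, the two powers cannot both be within $1/20$ of $[2/5,1/2]$. Hence $h+h'\ge1/400>4p\epsilon$.

Since $U(h+h')\le4p$, the test accepts $h+h'-\eta$ for small $\eta>0$ in both cases. Therefore $y(h)+y(h')>0$ for all $y\in Y$. □

Thus, for fixed $p$ and fixed $\delta\le1/16$, the order $s^p$ in (4) is optimal. Vertex tests need the same power of $s$ as (8), and a higher power of $1/\epsilon$. We do not claim that $s^p$ is necessary for every LMI test.

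## 6. Conclusion

For a sparse robust SDP problem over a convex polytope, we constructed an approximate problem whose size is independent of the degree and, for a fixed number of parameters, polynomial in the number of terms. Under Assumption 7, its error is bounded in terms of the magnitudes of the terms, again without the degree. Size exponents for bounded degree transfer to this setting with an arbitrarily small loss.

The size remains exponential in $p$, and the numerical constants have not been optimized. When the error is measured by the oscillation alone, we obtained either polynomial dependence on $s$ and $\ln d$ (Corollary 9), or independence of $d$ with unspecified dependence on $s$ (Theorem 12(b)). Whether both advantages can be had at once is left open.
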